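\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\allowdisplaybreaks

\title{Coded Caching of Correlated Contents:\\ The Optimal Rate Within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centralized caching is studied for the correlated library of Yang and G\"und\"uz, in which every subset of files shares an independent subfile whose size depends only on the cardinality of the subset, called its \textit{level of commonness}. First, a scheme with coded cache placement is presented. Its worst-case delivery rate is never larger than that of any scheme with uncoded placement, and can be strictly smaller. Then a lower bound is derived that holds for arbitrary codes, including those that mix different levels of commonness. The two bounds are shown to be within a factor of two of each other for any number of files, any number of users, any cache capacity and any sizes of the levels. The optimal worst-case rate is determined exactly for two users, for sufficiently large caches, and for sufficiently small caches when there are at least as many users as files.
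\end{abstract}

\section{Introduction}\label{intro}
A cache-aided network operates in two phases. The users fill their memories in a \textit{placement phase}, before their demands are known, and a server completes their requests with a common message in a \textit{delivery phase}. Maddah-Ali and Niesen \cite{MAN} showed that one coded transmission can then serve many different requests. For independent files, the best rate with uncoded placement is known \cite{YMAexact}, coded placement is known to improve on it \cite{CFL,TianChen}, and the optimal rate is characterized within a factor of $2.00884$ in \cite{YMA2}.

Less is known when the files overlap. Yang and G\"und\"uz \cite{YG} let every subset of files share a subfile, and group the subfiles by the number of files that contain them, their \textit{level of commonness}. Their main theorem gives the rate of a correlation-aware coded caching (CACC) scheme with uncoded placement, which they compare numerically with a cut-set bound. For a library with a single level, Wan, Tuninetti, Ji and Caire \cite{WTJC} prove a lower bound under uncoded placement. They attain it in several regimes, and come within a factor of two of it in general. Their bound does not apply to coded placement. Hassanzadeh et al.\ \cite{HTLE} allow general sources and coded placement, and obtain exact results in some cache ranges, and additive gaps in the others, for two files or for three files and two users. Coded placement over a Gaussian channel is considered in \cite{YHGE}. To our knowledge, no constant-factor characterization of the optimal rate has been given for the model of \cite{YG}.

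In this paper, we obtain such a characterization for the worst-case rate. We first present a correlation-aware coded placement (CACP) scheme, whose rate (Theorem~\ref{th:rate}) is at most that of any scheme with uncoded placement, and hence at most those of \cite{YG,WTJC}. We then derive a lower bound for arbitrary codes (Theorem~\ref{th:lb}). It is a sum of one term per level, although a code is free to combine the levels. Our main result (Theorem~\ref{th:gap}) is that the CACP rate is at most twice this bound, for all system parameters. Finally, Theorem~\ref{th:exact} gives the exact optimal rate for two users, for large caches, and for small caches with at least as many users as files. In the last regime, uncoded placement is strictly suboptimal unless the cache is empty or all the files are identical.

Several ideas are taken from earlier work on independent files. Exchanging the roles of the cache and the delivered message is due to Lu, Liu and Kang \cite{LLK}, who used it for demand privacy. Our two auxiliary schemes extend \cite{CFL}, and use parity checks as in \cite{TianChen}. The lower bound starts from the entropy chain of \cite{YMA2}, and applies Han's inequality across levels in the manner of multilevel diversity coding \cite{YZ}. The new ingredients are a polynomial representation of the subfiles, which makes the exchange possible for overlapping files, and a coupling that lets all the levels draw on a single cache constraint.

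\textit{Notations:} We write $[i:j]=\{i,\ldots,j\}$, $[j]=[1:j]$ and $x^+=\max\{x,0\}$. We set $\binom{j}{i}=0$ if $j<i$ or $i<0$. The convex hull of $\mathcal P$ is $\mathrm{conv}\,\mathcal P$.

\section{System Model}\label{sys}
A server holds $N\ge2$ files. For every nonempty $\mathcal S\subseteq[N]$ there is a subfile $\overline W_{\mathcal S}$ of $F_{|\mathcal S|}\ge0$ bits. The subfiles are independent and uniformly distributed, and file $i$ is $W_i=(\overline W_{\mathcal S}: i\in\mathcal S)$. Each file thus has $F=\sum_l\binom{N-1}{l-1}F_l>0$ bits. A subfile with $|\mathcal S|=l$ is called an $l$-subfile.

Each of $K$ users stores a function $Z_k$ of the library, of at most $MF$ bits. Given the demands $\mathbf D=(d_1,\ldots,d_K)\in[N]^K$, the server broadcasts a function $X_{\mathbf D}$ of the library, of at most $RF$ bits. User $k$ estimates $W_{d_k}$ from $(\mathbf D,Z_k,X_{\mathbf D})$. The placement is \textit{uncoded} if every $Z_k$ is a subset of the bits of the subfiles.

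\begin{Definition}
The pair $(M,R)$ is achievable if there are codes whose error probability tends to zero for every $\mathbf D$, as $F\to\infty$ with the ratios $F_l/F$ fixed. The infimum of such $R$ is denoted by $R^*(M)$.
\end{Definition}

The normalized sizes of level $l$ and of the library are
\[
h_l\triangleq\binom Nl\frac{F_l}{F},\qquad h\triangleq\sum_{l=1}^Nh_l .
\]
The lowest level with $F_l>0$ is denoted by $l_0$. For $j\ge1$, let
\[
a_{l,j}\triangleq\frac{\binom{N-j}{l-1}}{\binom Nl},\qquad
G_{l,j}\triangleq\sum_{i\ge j}a_{l,i}=\frac{\binom{N-j+1}{l}}{\binom Nl}.
\]
Thus $a_{l,j}$ is the fraction of the $l$-subfiles that belong to $W_j$ but to none of $W_1,\ldots,W_{j-1}$. It is non-increasing in $j$, and $a_{l,1}=q_l\triangleq l/N$. For $j\in[N]$ we have
\begin{equation}\label{hazard}
a_{l,j}=q_{l,j}G_{l,j},\qquad q_{l,j}\triangleq\frac{l}{N-j+1}\ge q_l .
\end{equation}

\section{Correlation-aware Coded Placement (CACP) Scheme}\label{s:scheme}
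As in \cite{YG}, we first serve each level separately, and then divide the cache among the levels. We say that a scheme for level $l$ attains $(p,\rho)$ if every user stores at most $ph_lF$ bits and, for every $\mathbf D$, at most $\rho h_lF$ transmitted bits let all users recover the $l$-subfiles of their files.

\subsection{Coded Caching and Delivery of $l$-subfiles}
All operations are over the field $\mathbb F$ with $2^N$ elements. Its characteristic is two, so no signs are needed.

\subsubsection{Representation of the subfiles}
Let $\nu=N-l+1$, and let $\Pi_i$ be the space of homogeneous polynomials of degree $i$ in $x_1,\ldots,x_\nu$. Choose distinct $\gamma_1,\ldots,\gamma_N\in\mathbb F$, and define
\[
e_i\triangleq x_1+\gamma_ix_2+\cdots+\gamma_i^{\nu-1}x_\nu,\qquad
e_{\mathcal S}\triangleq\prod_{i\in\mathcal S}e_i .
\]
The products $e_{\mathcal S}$ with $|\mathcal S|=l$ form a basis of $\Pi_l$, by the classical interpolation argument of \cite{ChungYao}. Indeed, any $\nu$ of the forms $e_i$ are linearly independent. The $\nu-1$ forms indexed outside $\mathcal S$ therefore have a common zero at which no form indexed by $\mathcal S$ vanishes. At this point $e_{\mathcal S}$ is the only nonzero product. Hence the products are independent, and their number is $\binom Nl=\dim\Pi_l$.

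Let $E$ be a vector space with basis $\epsilon_1,\ldots,\epsilon_m$, and let $t\in[0:m]$. The exterior power $\Lambda^tE$ has the basis $\epsilon_{\mathcal T}=\bigwedge_{i\in\mathcal T}\epsilon_i$, $|\mathcal T|=t$. We split each $l$-subfile into $\binom mt$ equal packets $\overline W_{\mathcal S}^{\mathcal T}$, regarded as vectors over $\mathbb F$, and define a linear map $w$ on $\mathcal L\triangleq\Pi_l\otimes\Lambda^tE$ by
\[
w(e_{\mathcal S}\otimes\epsilon_{\mathcal T})=\overline W_{\mathcal S}^{\mathcal T}.
\]
To store or send a subspace of $\mathcal L$ means to store or send the values of $w$ on a basis of it. The cost, as a fraction of $h_lF$, is its dimension divided by $\dim\mathcal L$. A user that knows $w$ on $e_i\Pi_{l-1}\otimes\Lambda^tE$ knows all the $l$-subfiles of $W_i$.

For a linear map $\phi:E\to\Pi_1$, the Koszul differential is
\[
\partial_\phi(g\otimes v_0\wedge\cdots\wedge v_t)=\sum_{i=0}^t\phi(v_i)g\otimes\bigwedge_{k\ne i}v_k .
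\]
It satisfies $\partial_\phi^2=0$ and, for $v\in E$,
\begin{equation}\label{leibniz}
\partial_\phi(v\wedge y)=\phi(v)y+v\wedge\partial_\phi y .
\end{equation}
For a nonzero $v\in E$, we define two subspaces of $\mathcal L$:
\begin{align*}
\mathcal U(v)&\triangleq\Pi_l\otimes(v\wedge\Lambda^{t-1}E),\\
\mathcal V(\phi)&\triangleq\partial_\phi(\Pi_{l-1}\otimes\Lambda^{t+1}E).
\end{align*}

\begin{Lemma}\label{le:pair}
We have $\phi(v)\Pi_{l-1}\otimes\Lambda^tE\subseteq\mathcal U(v)+\mathcal V(\phi)$. The cost of $\mathcal U(v)$ is $t/m$, and that of $\mathcal V(\phi)$ is at most
\begin{equation}\label{psi}
\Psi_l(m,t)\triangleq\sum_{j=1}^ma_{l,j}\binom{m-j}{t}\Big/\binom mt .
\end{equation}
\end{Lemma}
\begin{proof}
The inclusion is \eqref{leibniz} with $y\in\Pi_{l-1}\otimes\Lambda^tE$. Extending $v$ to a basis of $E$ shows that $\mathcal U(v)$ costs $\binom{m-1}{t-1}/\binom mt=t/m$.

Let $r$ be the rank of $\phi$. After changing bases in $E$ and $\Pi_1$, we may assume that $\phi(\epsilon_j)=x_j$ for $j\le r$, and $\phi(\epsilon_j)=0$ for $j>r$. Consider $g\otimes\epsilon_{\mathcal T}$, where $g$ is a monomial of degree $l-1$ and $|\mathcal T|=t+1$, and put $j=\min\mathcal T$. Call this element \textit{leading} if $j\le r$ and $g$ involves only $x_j,\ldots,x_\nu$. For each $j\le r$ there are $\binom{N-j}{l-1}\binom{m-j}{t}$ leading elements, so it suffices to show that their images span $\mathcal V(\phi)$.

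If $j>r$, the image is zero. If $j\le r$ and the element is not leading, write $g=x_ig'$, where $i<j$ is the smallest index of a variable in $g$. Applying $\partial_\phi$ to \eqref{leibniz}, with $v=\epsilon_i$ and $y=g'\otimes\epsilon_{\mathcal T}$, gives
\[
\partial_\phi(g\otimes\epsilon_{\mathcal T})=\sum_{k\in\mathcal T,\,k\le r}\partial_\phi\big(g'x_k\otimes\epsilon_{\{i\}\cup\mathcal T\setminus\{k\}}\big).
\]
All the arguments on the right are leading.
\end{proof}

Since a user only needs the sum of the two subspaces, either of them can be placed in the cache.

\subsubsection{Scheme 1}
Take $m=K$. In the placement phase, user $k$ stores $\mathcal U(\epsilon_k)$, which is the placement of \cite{MAN}. In the delivery phase, the server sends $\mathcal V(\phi)$ for the map defined by $\phi(\epsilon_k)=e_{d_k}$, $k\in[K]$. By Lemma~\ref{le:pair}, this attains
\begin{equation}\label{s1}
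\big(t/K,\ \Psi_l(K,t)\big),\qquad t\in[0:K].
\end{equation}

\subsubsection{Scheme 2}
Let $E$ be the space of $K$-tuples of linear forms that all have the same coefficient of $x_1$. Its dimension is $m_l\triangleq K(N-l)+1$. Let $\phi_k:E\to\Pi_1$ select the $k$th form. In the placement phase, user $k$ stores $\mathcal V(\phi_k)$. In the delivery phase, the server sends $\mathcal U(v)$ for $v=(e_{d_1},\ldots,e_{d_K})\in E$. Since $\phi_k(v)=e_{d_k}$, Lemma~\ref{le:pair} shows that this attains
\begin{equation}\label{s2}
\big(\Psi_l(m_l,t),\ t/m_l\big),\qquad t\in[0:m_l].
\end{equation}
For $l=1$, these are the points of \cite[Theorem 1]{LLK}.

\begin{exmp}\label{ex:1}
Let $N=K=3$, with $2$-subfiles only, and take $t=3$. Then $m_2=4$, and the library consists of $12$ packets of $F/8$ bits. In suitable coordinates, it is described by four linear maps $w_0,\ldots,w_3$ on $\Pi_2$, and $W_i$ consists of their values on $e_i\Pi_1$, where $e_i=x_1+\gamma_ix_2$. User $k$ stores
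\[
w_0(gx_1)+w_k(gx_2),\qquad g\in\{x_1,x_2\}.
\]
The server sends $w_k(u)+\gamma_{d_k}w_0(u)$ for all $k\in[3]$ and $u\in\{x_1^2,x_1x_2,x_2^2\}$. Taking $u=gx_2$, user $k$ obtains $w_0(ge_{d_k})$. Taking $u=ge_{d_k}$, it obtains the rest of its file. Hence $(M,R)=(1/4,9/8)$ is achievable. We will see that this is optimal, whereas uncoded placement needs $R\ge7/6$.
\end{exmp}

The next two schemes are needed only for the exact results. In both, each $l$-subfile is split into $K$ equal pieces, and user $k$ stores $\kappa$ linear combinations of the $k$th pieces of all the $l$-subfiles. The coefficients form a $\kappa\times\binom Nl$ Vandermonde matrix, so the user can solve for any $\kappa$ of these pieces once it knows the others.

\subsubsection{Scheme 3, for $K\le N$}
Take $\kappa=\binom{N-K+1}{l}$. If at most $K-1$ distinct files are requested, the server sends their $l$-subfiles, of which there are at most $\binom Nl-\kappa$. Otherwise, for each $k$, it sends the $k$th pieces of the $\binom Nl-\kappa$ subfiles requested by users other than $k$. User $k$ then solves for the remaining $k$th pieces, and has received all the other pieces of its file directly. This attains
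\begin{equation}\label{s3}
\big(G_{l,K}/K,\ 1-G_{l,K}\big).
\end{equation}

\subsubsection{Scheme 4, for $K\ge N$}
Take $\kappa=\binom{N-1}{l-1}$, and let $U$ be the number of $l$-subfiles that nobody requests. If $U\ge\kappa$, the server sends all the requested $l$-subfiles, at a cost of at most $1-l/N\le1-1/K$.

If $U<\kappa$, the server marks $U$ of the $l$-subfiles of each requested file, and sends the marked subfiles in full. At most $(K-1)U$ subfiles are marked, because $U>0$ implies that at most $N-1$ files are requested. For every other requested subfile it sends $K-1$ pieces. These are piece $k$ for each user $k$ that does not request the subfile, and the sums of one of the remaining pieces with each of the other remaining pieces. The total is at most
\[
(K-1)\Big(\tbinom Nl-U\Big)+(K-1)U=(K-1)\tbinom Nl
\]
pieces. User $k$ lacks only the $k$th pieces of the $U$ unrequested subfiles and of at most $\kappa-U$ subfiles of its own file. It solves for them, and then completes its subfiles from the sums. This attains
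\begin{equation}\label{s4}
\big(q_l/K,\ 1-1/K\big).
\end{equation}

\subsection{Achievable rate}
Let $\mathcal P_l$ consist of the points \eqref{s1} and \eqref{s2}, together with \eqref{s3} if $K\le N$ and \eqref{s4} if $K\ge N$.

\begin{Theorem}\label{th:rate}
For the system of Section~\ref{sys}, we have $R^*(M)\le R_{CACP}(M)$, where
\begin{equation}\label{lp}
\begin{aligned}
R_{CACP}(M)\triangleq\min\ &\textstyle\sum_lh_l\rho_l\\
\text{such that }\ &\textstyle\sum_lh_lp_l\le M,\\
&(p_l,\rho_l)\in\mathrm{conv}\,\mathcal P_l,\ \ l\in[N].
\end{aligned}
\end{equation}
\end{Theorem}
\begin{proof}
Write $(p_l,\rho_l)$ as a convex combination of points of $\mathcal P_l$. Split every $l$-subfile in the same proportions, and apply the corresponding scheme to each part. Cache sizes and rates add over the parts and over the levels. The $o(F)$ bits left over by divisibility requirements are sent directly.
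\end{proof}

\begin{Remark}
Let $t$ be binomial with parameters $m$ and $z\in(0,1]$. Then $t/m$ has mean $z$, and $\binom{m-j}{t}/\binom mt$ has mean $(1-z)^j$. Averaging \eqref{s1} and \eqref{s2}, and using $a_{l,j}\le q_l$ for the latter, shows that $\mathrm{conv}\,\mathcal P_l$ contains the points
\begin{gather}
\Big(z,\ \sum_{j=1}^Ka_{l,j}(1-z)^j\Big),\label{avg1}\\
(p,z)\quad\text{for some }p\le q_l(1-z)/z.\label{avg2}
\end{gather}
\end{Remark}

\subsection{Allocation of Cache Capacity}
Problem \eqref{lp} is a feasible and bounded linear program. By duality,
\begin{equation}\label{dual}
R_{CACP}(M)=\max_{\mu\ge0}\Big\{\sum_lh_l\alpha_l(\mu)-\mu M\Big\},
\end{equation}
where
\[
\alpha_l(\mu)\triangleq\min\{\rho+\mu p:(p,\rho)\in\mathrm{conv}\,\mathcal P_l\}.
\]
The cache is thus allocated by placing a common price $\mu$ on memory, at which each level chooses its cheapest operating point.

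\section{Lower Bound}\label{s:lb}
The lower bound has the same form as \eqref{dual}. For $\lambda>0$, define
\begin{align}
c_{l,j}&\triangleq\Big(\lambda-\sum_{i<j}a_{l,i}\max\{i,\lambda\}\Big)^+,\label{cdef}\\
b_{l,j}&\triangleq\frac{c_{l,j}-c_{l,j+1}}{\max\{j,\lambda\}},\qquad
\beta_l(\lambda)\triangleq\sum_{j=1}^Kb_{l,j}.\label{bdef}
\end{align}
In words, an amount $a_{l,j}$ of item $j$ is offered at unit price $\max\{j,\lambda\}$. The items are bought in order until a budget of $\lambda$ runs out, and $b_{l,j}\in[0,a_{l,j}]$ is the amount of item $j$ that is bought.

\begin{Theorem}\label{th:lb}
For the system of Section~\ref{sys}, with no restriction on placement or delivery,
\[
R^*(M)\ge R_{LB}(M)\triangleq\sup_{\lambda>0}\Big\{\sum_{l=1}^Nh_l\beta_l(\lambda)-\lambda M\Big\}.
\]
\end{Theorem}

For independent files this reduces to \cite[Theorem 2]{YMA2}. The proof uses three standard facts, valid for any conditioning variable $C$.
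\begin{itemize}
\item \textit{Han's inequality} \cite{Han}: the average of $\frac1jH(Z_{\mathcal J}|C)$ over the $j$-subsets $\mathcal J$ of $[K]$ is non-increasing in $j$.
\item \textit{Shearer's inequality} \cite{CGFS}: if each component of $Y$ appears in exactly $l$ of the subvectors $Y_1,\ldots,Y_r$, then $\sum_iH(Y_i|C)\ge lH(Y|C)$.
\item If $A$ is independent of $(B,C)$, then
\begin{equation}\label{indep}
I(Z;A|B)\le I(Z;A|B,C).
\end{equation}
\end{itemize}

\begin{proof}
Let $n=\min\{N,K\}$. Relabel the files and the users by independent uniform permutations. In this proof, every entropy is averaged over the two permutations and divided by $F$.

Let $L_l$ be the collection of all $l$-subfiles, and let $A_{l,j}$ be the collection of those with $\min\mathcal S=j$. We write $L_{>l}$ and $A_{>l,j}$ for their unions over the levels above $l$. For $j\in[n]$, define
\[
I_{l,j}\triangleq I(Z_{[j]};A_{l,j}\,|\,W_{[j-1]},A_{>l,j}).
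\]
Then $0\le I_{l,j}\le H(A_{l,j})=h_la_{l,j}$.

\textit{Step 1: the rate.} Let $X$ be the message for a demand in which user $j$ requests file $j$, for all $j\in[n]$. By Fano's inequality,
\begin{align*}
&H(X|Z_{[j-1]},W_{[j-1]})\ge H(X,W_j|Z_{[j]},W_{[j-1]})-o(1)\\
&\quad=H(W_j|Z_{[j]},W_{[j-1]})+H(X|Z_{[j]},W_{[j]})-o(1).
\end{align*}
Summing over $j$, as in \cite[Lemma 2]{YMA2}, and expanding over the levels by the chain rule, we obtain
\begin{align}
R+o(1)&\ge\sum_{j=1}^nH(W_j|Z_{[j]},W_{[j-1]})\label{chain}\\
&=\sum_{l=1}^N\sum_{j=1}^n(h_la_{l,j}-I_{l,j}).\label{ratebound}
\end{align}

\textit{Step 2: two inequalities for the caches.} For $j\in[n]$ and $l\in[0:N]$, let
\[
\Phi(j,l)\triangleq\tfrac1jH(Z_{[j]}|W_{[j-1]},L_{>l}),
\]
and let $\Phi(n+1,l)\triangleq0$. Note that $\Phi(1,N)\le M$. We claim that, for $j\in[n]$ and $l\in[N]$,
\begin{align}
\Phi(j,l)-\Phi(j+1,l)&\ge\frac1j\sum_{i\le l}I_{i,j},\label{hstep}\\
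\Phi(j,l)-\Phi(j,l-1)&\ge\frac{I_{l,j}}{j\,q_{l,j}}.\label{vstep}
\end{align}
We have $\Phi(j+1,l)\le\frac1jH(Z_{[j]}|W_{[j]},L_{>l})$, by Han's inequality if $j<n$ and trivially if $j=n$. Hence $j$ times the left side of \eqref{hstep} is at least
\begin{align*}
&I(Z_{[j]};W_j|W_{[j-1]},L_{>l})\\
&\qquad=\sum_{i\le l}I(Z_{[j]};A_{i,j}|W_{[j-1]},A_{>i,j},L_{>l}).
\end{align*}
By \eqref{indep}, the $i$th term is at least $I_{i,j}$. This proves \eqref{hstep}.

For \eqref{vstep}, let $C=(W_{[j-1]},L_{>l})$. Fix the order of the users and the first $j-1$ files. Every $l$-subfile outside these files lies in exactly $l$ of the other $N-j+1$ files, and file $j$ is uniform among them. Shearer's inequality therefore gives
\[
H(A_{l,j}|Z_{[j]},C)\ge q_{l,j}H(L_l|Z_{[j]},C).
\]
Also $H(A_{l,j}|C)=q_{l,j}H(L_l|C)$, since the subfiles are independent. Subtracting, and using \eqref{indep}, we get
\[
I_{l,j}\le I(Z_{[j]};A_{l,j}|C)\le q_{l,j}I(Z_{[j]};L_l|C).
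\]
The last mutual information is $j$ times the left side of \eqref{vstep}, so the claim follows.

\textit{Step 3: a path through all levels.} Take any integers $1\le J_N\le\cdots\le J_1\le n+1$. Start at $(1,N)$. For $l=N,\ldots,1$ in turn, increase the first coordinate to $J_l$, and then decrease the second coordinate from $l$ to $l-1$. The move from $j$ to $j+1$, if it occurs, is made at the largest $l$ with $J_l>j$. Adding \eqref{hstep} and \eqref{vstep} along the path, and using $\Phi\ge0$, gives
\begin{equation}\label{path}
M\ge\sum_{l=1}^N\sum_{j=1}^n\Big(\mathbf 1\{J_l>j\}+\frac{\mathbf 1\{J_l=j\}}{q_{l,j}}\Big)\frac{I_{l,j}}{j}.
\end{equation}

\textit{Step 4: averaging over paths.} If $G_{l,j}=0$, then $\sum_{i<j}a_{l,i}=1$, and so $c_{l,j}=0$. Put $u_{l,j}=0$ in this case, and $u_{l,j}=c_{l,j}/G_{l,j}$ otherwise. In particular, $u_{l,1}=\lambda$. When $G_{l,j}>0$, that is, when $l+j\le N+1$, \eqref{hazard} and \eqref{cdef} give
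\[
u_{l,j}=\Big(\lambda-\sum_{i<j}\frac{(i-\lambda)^+\,q_{l,i}}{\prod_{k=i}^{j-1}(1-q_{l,k})}\Big)^+ .
\]
Since $q_{l,k}$ increases with $l$, the numbers $u_{l,j}$ are non-increasing in both $j$ and $l$. Hence, for every $\xi\in(0,\lambda)$, the integers
\[
J_l=\max\{j\in[n+1]:u_{l,j}>\xi\}
\]
are ordered as required in Step 3. Integrating \eqref{path} over $\xi$ yields
\[
\lambda M\ge\sum_{l,j}\Big(u_{l,j+1}+\frac{u_{l,j}-u_{l,j+1}}{q_{l,j}}\Big)\frac{I_{l,j}}j .
\]
Terms with $a_{l,j}=0$ vanish, and we omit them from now on. By \eqref{hazard}, the bracket multiplied by $a_{l,j}$ equals
\[
G_{l,j}u_{l,j}-G_{l,j+1}u_{l,j+1}=c_{l,j}-c_{l,j+1}\ge j\,b_{l,j}.
\]
Therefore $\lambda M\ge\sum_{l,j}(b_{l,j}/a_{l,j})I_{l,j}$. The terms of \eqref{ratebound} are nonnegative and $b_{l,j}/a_{l,j}\le1$, so we also have
\[
R+o(1)\ge\sum_{l,j}\frac{b_{l,j}}{a_{l,j}}(h_la_{l,j}-I_{l,j}).
\]
Adding the two inequalities and letting $F\to\infty$ gives $R+\lambda M\ge\sum_lh_l\beta_l(\lambda)$.
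\end{proof}

The same chain compares CACP with uncoded placement. The following is the counting argument of \cite{WTJC}, applied to all levels at once. Let $R_u(M)$ be the value of \eqref{lp} when only the points \eqref{s1} are allowed.

\begin{Corollary}\label{co:uncoded}
Every scheme with uncoded placement, including CACC, has rate at least $R_u(M)\ge R_{CACP}(M)$. If $K\ge N$, then
\begin{equation}\label{uslope}
R_u(M)\ge h-\frac{N+1}{l_0+1}M .
\end{equation}
\end{Corollary}
\begin{proof}
Consider a bit of an $l$-subfile that is cached by exactly $t$ users. It is counted in the $j$th term of \eqref{chain} with probability $a_{l,j}\binom{K-j}t/\binom Kt$. It thus contributes $\Psi_l(K,t)$ bits to the bound on $RF$, and $t/K$ bits to the average cache size. Summing over the bits proves the first claim. For the second, use $\binom{K-j}t/\binom Kt\ge1-jt/K$ and $\sum_jja_{l,j}=(N+1)/(l+1)$.
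\end{proof}

\section{Gap to Optimality}\label{s:gap}

\subsection{A Factor of Two}
\begin{Theorem}\label{th:gap}
For all $N$, $K$, $(F_1,\ldots,F_N)$ and $M\ge0$,
\[
\tfrac12R_{CACP}(M)\le R_{LB}(M)\le R^*(M)\le R_{CACP}(M).
\]
\end{Theorem}
\begin{proof}
Only the first inequality remains to be shown. We prove that, for every $l$ and $\lambda>0$,
\begin{equation}\label{key}
\alpha_l(2\lambda)\le2\beta_l(\lambda).
\end{equation}
The theorem then follows from \eqref{dual} with $\mu=2\lambda$. The value $\mu=0$ contributes zero to \eqref{dual}, while $R_{LB}(M)\ge0$.

We drop the index $l$, and write $\beta=\beta_l(\lambda)$. If $c_{K+1}>0$, then $b_j=a_j$ for all $j\le K$. In that case $\beta=\Psi(K,0)$, and \eqref{s1} with $t=0$ gives \eqref{key}. Otherwise the budget is exhausted. Let $s\le K$ be the last index with $b_s>0$. Then $b_j=a_j$ for $j<s$, and
\begin{equation}\label{budget}
\sum_{j=1}^sb_j\max\{j,\lambda\}=\lambda .
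\end{equation}

\textit{Case 1: $\lambda\le1$.} Here \eqref{budget} reads $\sum_jjb_j=\lambda$, so
\[
\beta=\frac\lambda s+\sum_{j=1}^Ka_j\Big(1-\frac js\Big)^+ .
\]
For every $i\ge1$ we have
\[
\sum_{j=1}^i\Big(1-\frac1s\Big)^j\le\min\{i,s-1\}\le2\sum_{j=1}^i\Big(1-\frac js\Big)^+ ,
\]
since the right side equals $i(2-(i+1)/s)$ for $i\le s-1$, and $s-1$ for larger $i$. As $a_j$ is non-increasing, summation by parts gives
\[
\sum_{j=1}^Ka_j\Big(1-\frac1s\Big)^j\le2\sum_{j=1}^Ka_j\Big(1-\frac js\Big)^+ .
\]
The point \eqref{avg1} with $z=1/s$ now proves \eqref{key}.

\textit{Case 2: $\lambda>1$.} Since $\alpha(2\lambda)\le\Psi(K,0)\le1$, we may assume that $\beta<1/2$. Note that $q=b_1\le\beta$. We first show that
\begin{equation}\label{moment}
q\sum_{j=1}^sjb_j\le\frac{\beta^2}2\Big(1+\frac\beta2\Big)+\frac{q\beta}2+\frac{q^2}4 .
\end{equation}
Let $B_j=b_1+\cdots+b_j$, with $B_0=0$. The function $f(x)=(\beta-x)/(1-x)$ is concave and decreasing on $[0,\beta]$. Put $f_j=f(B_j)$, so that $f_0=\beta$ and $f_s=0$. By \eqref{hazard}, $a_j\ge q(1-B_{j-1})$ for $j\le s$. Hence
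\[
q\sum_{j=1}^sjb_j=q\sum_{j=1}^s(\beta-B_{j-1})\le\sum_{j=1}^sa_jf_{j-1}.
\]
The last sum equals
\[
\sum_{j=1}^sb_j\frac{f_{j-1}+f_j}2+\sum_{j=1}^sa_j\frac{f_{j-1}-f_j}2+\frac{a_s-b_s}2f_{s-1}.
\]
By concavity, the first term is at most $\int_0^\beta f$. Using $1/(1-x)\le1+x+2x^2$ on $[0,1/2]$, this integral is at most
\[
\frac{\beta^2}2+\frac{\beta^3}6+\frac{\beta^4}6\le\frac{\beta^2}2\Big(1+\frac\beta2\Big).
\]
The second term is at most $q\beta/2$, because $a_j\le q$. Since $f_{s-1}\le2b_s$, the third is at most $(a_s-b_s)b_s\le q^2/4$. This proves \eqref{moment}.

Now put $y=\lambda q$. Substituting $\max\{j,\lambda\}\le\lambda+j-1$ into \eqref{budget}, and using \eqref{moment} and $q\le\beta$, gives
\[
y(1-\beta)\le\frac{\beta^2}2\Big(1+\frac\beta2\Big)\le\frac5{32}.
\]
Thus $y<1/2$, and $z\triangleq\sqrt{2y}$ lies in $(0,1)$.

Next, write $\max\{j,\lambda\}=j+(\lambda-j)^+$ in \eqref{budget}. By convexity,
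\[
\sum_{j\ge1}(\lambda-j)^+\le\int_{1/2}^\infty(\lambda-x)^+dx=\tfrac12\big(\lambda-\tfrac12\big)^2 .
\]
For $\lambda>1$, we have $\frac14+\frac12(\lambda-\frac12)^2\le\frac12\lambda^2$ and $q\le y$. Together with \eqref{moment} and $b_j\le q$, these estimates give
\begin{equation}\label{yineq}
y\le\frac{\beta^2}2\Big(1+\frac\beta2\Big)+\frac{y\beta}2+\frac{y^2}2 .
\end{equation}
The right side is strictly increasing in $\beta$. At $\beta_0\triangleq z(1-z/2)$, its ratio to $y=z^2/2$ is
\begin{align*}
&\Big(1-\frac z2\Big)^2\Big(1+\frac{\beta_0}2\Big)+\frac{\beta_0}2+\frac{z^2}4\\
&\qquad\le\Big(1-\frac z2\Big)^2+\beta_0+\frac{z^2}4=1 .
\end{align*}
Hence \eqref{yineq} forces $\beta\ge\beta_0$. Finally, the point \eqref{avg2} gives
\[
\alpha(2\lambda)\le z+2y\,\frac{1-z}z=2z-z^2=2\beta_0\le2\beta .\qedhere
\]
\end{proof}

\subsection{Exact Optimality}
\begin{Theorem}\label{th:exact}
For any $N$ and $(F_1,\ldots,F_N)$, we have $R^*(M)=R_{CACP}(M)$ in each of the following cases.
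\begin{enumerate}
\item $K=2$ and $M\ge0$. The rate is given by \eqref{dual}, where $\alpha_l(\mu)$ equals
\[
\min\Big\{q_l+a_{l,2},\ q_l+\mu\frac{1-q_l}2,\ \frac{q_l+\mu}2,\ \mu\Big\}.
\]
\item $K\ge N$ and $0\le M\le q_{l_0}h_{l_0}/K$. Here
\[
R^*(M)=h-\frac N{l_0}M .
\]
If $M>0$ and $l_0<N$, every scheme with uncoded placement has a strictly larger rate.
\item $h-h_{l_0}/K\le M\le h$. Here $R^*(M)=q_{l_0}(h-M)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
1) The four expressions are the values of $\rho+\mu p$ at the point \eqref{s1} with $t=0$, the point \eqref{s3}, and the points \eqref{s1} with $t=1,2$. Their minimum is therefore at least $\alpha_l(\mu)$. We check that $\beta_l(\mu)$ equals one of them for each $\mu>0$.

If all of items $1$ and $2$ are bought, then $\beta_l(\mu)=q_l+a_{l,2}$. If item $1$ is not fully bought, then $\mu<q_l$ and $\beta_l(\mu)=\mu$. Otherwise the budget runs out on item $2$, which requires $\mu<2$. Then
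\[
\beta_l(\mu)=q_l+\tfrac12\big(\mu-q_l\max\{1,\mu\}\big),
\]
which is the second or the third expression. Hence $\beta_l(\mu)\ge\alpha_l(\mu)$. Theorems~\ref{th:rate} and~\ref{th:lb}, applied to a library with level $l$ only, give the reverse inequality. Thus $\alpha_l=\beta_l$ for all $l$, and both equal the stated minimum, so $R_{LB}=R_{CACP}$.

2) For achievability, cache only level $l_0$, and share memory between the point $(0,1)$ and the point \eqref{s4}. For the converse, let $X$ be the message for a demand in which every file is requested. With entropies divided by $F$, Fano's inequality gives $M+o(1)\ge H(W_i|X)$ for each $i$. Let $W_i^l$ be the collection of $l$-subfiles of $W_i$. By the chain rule and Shearer's inequality,
\begin{align*}
M+o(1)&\ge\frac1N\sum_{i}\sum_{l}H(W_i^l|X,L_{>l})\\
&\ge\sum_lq_lH(L_l|X,L_{>l})\ge q_{l_0}(h-R).
\end{align*}
The last claim follows from \eqref{uslope}, because $(N+1)/(l_0+1)<N/l_0$ when $l_0<N$.

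3) Cache all the levels above $l_0$ in full, and use \eqref{s1} with $t\in\{K-1,K\}$ for level $l_0$. For the converse, take $\lambda=q_{l_0}$ in Theorem~\ref{th:lb}. Then $\beta_l(\lambda)=\lambda$ for all $l\ge l_0$.
\end{proof}

\begin{Remark}
In case 2), the optimal scheme devotes the cache to the \textit{least} common subfiles. This is the opposite of the priority that is optimal for uncoded caching and delivery in \cite{YG}.
\end{Remark}

\begin{Remark}
The gain of coded placement is not limited to very small caches. Suppose that only level $l$ is present, so that $h=1/q_l$. Then \eqref{avg2} with $z=1/(1+M)$ gives
\[
R^*(M)\le h/(1+M)\qquad\text{for all }N\text{ and }K.
\]
Now fix $l$ and $M>0$. As $K\to\infty$, $\Psi_l(K,t)$ approaches the convex function $\sum_ja_{l,j}(1-p)^j$ of $p=t/K$, uniformly in $t$. Letting $N\to\infty$ afterwards, we find
\[
R_u(M)/h\to\int_0^1l(1-x)^{l-1}e^{-lMx}dx=\mathbb E\,e^{-MY},
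\]
where $\Pr\{Y>y\}=((1-y/l)^+)^l<e^{-y}$ for $y>0$. The limit is therefore strictly larger than $1/(1+M)$. For $l=2$ and $M=1$, it is $(1+e^{-2})/2\approx0.568$, against $0.5$.
\end{Remark}

\section{Numerical results}\label{s:num}
Table~\ref{tab} considers $N=K=10$, as in \cite{YG}, for a library that consists of $2$-subfiles only. The CACC and cut-set rows evaluate Theorems 1 and 2 of \cite{YG}. The CACP row uses Scheme 4 at $M=0.1$, Scheme 2 with $t\in\{64,65\}$ at $M=0.25$, and Scheme 1 at the other capacities. The new lower bound is the larger of $R_{LB}(M)$ and $h-NM/l_0$; the proof of the latter in Theorem~\ref{th:exact} holds for every $M$.

\begin{table}[t]
\centering
\caption{Delivery rate for $N=K=10$ with $2$-subfiles only}\label{tab}
\begin{tabular}{lccccc}
\toprule
$M$ & $0.1$ & $0.25$ & $0.5$ & $1$ & $2$\\
\midrule
CACC \cite{YG} & 4.76 & 4.39 & 3.79 & 2.58 & 1.20\\
Uncoded limit $R_u$ & 4.63 & 4.08 & 3.17 & 2.15 & 1.09\\
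CACP & 4.50 & 3.97 & 3.17 & 2.15 & 1.09\\
New lower bound & 4.50 & 3.75 & 2.64 & 1.64 & 0.78\\
Cut-set bound \cite{YG} & 4.10 & 2.92 & 1.44 & 0.67 & 0.30\\
\bottomrule
\end{tabular}
\end{table}

At the two smallest capacities, CACP is below the limit of uncoded placement, and at $M=0.1$ it is optimal. At $M=1$, the bounds of \cite{YG} differ by a factor of about $3.9$, and the new ones by a factor of about $1.3$.

\section{Conclusions}
We have characterized the optimal worst-case delivery rate within a factor of two for correlated libraries whose subfile sizes depend only on the level of commonness. The achieving scheme serves each level separately, so coding across levels can gain at most this factor. The scheme is exactly optimal for two users, for large caches, and for small caches with at least as many users as files. We do not claim that the factor of two is the best possible, and the exact tradeoff remains open in general.

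\begin{thebibliography}{99}
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{YMAexact} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for small buffer users,'' arXiv:1407.1935, 2014.
\bibitem{TianChen} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019; arXiv:1702.04563.
\bibitem{YG} Q. Yang and D. G\"und\"uz, ``Centralized coded caching of correlated contents,'' arXiv:1711.03798, 2017.
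\bibitem{WTJC} K. Wan, D. Tuninetti, M. Ji, and G. Caire, ``On the fundamental limits of coded caching with correlated files of combinatorial overlaps,'' \emph{IEEE Trans. Inf. Theory}, 2023; earlier version, ``On coded caching with correlated files,'' arXiv:1901.05732.
\bibitem{HTLE} P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, ``Rate-memory trade-off for caching and delivery of correlated sources,'' arXiv:1806.07333, 2018.
\bibitem{YHGE} Q. Yang, P. Hassanzadeh, D. G\"und\"uz, and E. Erkip, ``Centralized caching and delivery of correlated contents over Gaussian broadcast channels,'' \emph{IEEE Trans. Commun.}, 2020.
\bibitem{LLK} Q. Lu, N. Liu, and W. Kang, ``Demand private coded caching: The two-file case,'' arXiv:2404.06884, 2024.
\bibitem{YZ} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 2, 1999.
\bibitem{ChungYao} K. C. Chung and T. H. Yao, ``On lattices admitting unique Lagrange interpolations,'' \emph{SIAM J. Numer. Anal.}, vol. 14, no. 4, 1977.
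\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, no. 2, 1978.
\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol. 43, no. 1, 1986.
\end{thebibliography}
\end{document}
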